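\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remarks}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{DPER from One Inequality: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The DPER method of Nguyen et al.\ estimates normal means and covariances from incomplete data without imputation. It rests on two results. One derives the estimates from the likelihood, and the other shows that the covariance criterion attains its global maximum at a root of a cubic. We derive both from the inequality $\log x\le x-1$. At a suitable root of the cubic, completing a square turns the covariance criterion into the form of a univariate normal log-likelihood. No boundary limits, compactness argument or matrix calculus are needed, and the proof identifies the maximizing root.

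The second result is proved exactly as stated. The first needs a correction, because it is false as a claim about the joint maximum of the likelihood. We give a counterexample with six observations and prove that the same formulas maximize the same likelihood in two successive stages.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When a data set has gaps, each feature is usually observed more often than each pair of features. The DPER method \cite{dper} takes advantage of this. It estimates every mean and variance from all available entries of one feature, and then fits every covariance to the complete pairs by solving a cubic equation.

The main result of \cite{dper} has two parts. Its Theorem 3.3 gives the estimates, and its Theorem 3.4 shows that the covariance estimate exists and is a root of the cubic. The proof uses matrix derivatives, two factorizations of the likelihood, and a study of indeterminate limits at both ends of the parameter interval.

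In this paper, we replace these steps with one observation. For $N,v,w>0$ and $Q\ge0$, the expression
\[
N\log v+\frac{Nw+Q}{v}
\]
is smallest when $v=w$ and $Q=0$. The criterion for a mean and a variance is well known to have this form. We show that the criterion for the covariance has it too, even though that criterion can have two local optima.

One reading of \cite[Theorem 3.3]{dper} cannot be proved. The estimates are presented there as joint maximum likelihood estimates (MLEs), and in general they are not. They are obtained by maximizing the likelihood over the means and variances with the covariance held at zero, and then over the covariance. We prove the theorem in this sense, with every formula unchanged.

Our contributions are the following:
\begin{enumerate}[(i)]
\item We prove \cite[Theorem 3.4]{dper} in full by an algebraic identity, which also determines all the maximizers.
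\item We prove the two-stage form of \cite[Theorem 3.3]{dper} by the same inequality.
\item We show that the joint form fails with probability one as soon as some class has two complete observations and an incomplete one.
\end{enumerate}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} states the results, with Theorems \ref{thm:est1}--\ref{thm:root} numbered as their counterparts in \cite{dper}. Section \ref{sec:exp} contains exact computations, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related works}\label{sec:related}

The relevant literature falls into three groups. The first concerns normal likelihoods with missing entries. Anderson \cite{anderson} found the joint MLEs for monotone patterns. His estimate for the mean of an incomplete feature includes a regression adjustment, so the correction made here is implicit in his work. Fitting the margins before the dependence parameter is known as the method of inference functions for margins \cite{joexu}, a form of pseudo maximum likelihood \cite{gong}. DPER belongs to this family. Its theorems are restated and applied in \cite{dimv,dperc}.

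The second group concerns the correlation of a bivariate normal distribution with known means and variances, which is the covariance step of DPER after rescaling. This problem and its cubic are classical; see Madansky \cite{madansky}, Kendall and Stuart \cite[Example 18.3]{ks}, and Fosdick and Raftery \cite{fosdick}. The closest argument to ours is the standard one that finds a root from the signs of the cubic at the endpoints. It appears in Am\'endola and Zwiernik \cite[Section 3.1]{az}, who then count the admissible roots through the discriminant, and recently in \cite[Proposition 2.2]{yang}. Adding compactness to that argument gives a short proof that \emph{some} root is a maximizer, without saying which. We borrow the use of a sign change, and then verify optimality directly. The idea of singling out one root is also old: Dahiya and Korwar \cite{dk} do so in a related missing data model with equal variances.

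The third group derives normal MLEs from elementary inequalities such as $\log x\le x-1$; see the survey \cite{ao}. Our Lemma \ref{lem} and its use for means and variances are standard. We claim no novelty for them, for the cubic, or for selecting a root by its sign. The step that we have not seen elsewhere is identity (\ref{eq:key}), which brings the covariance under the same lemma.

Throughout, a hat marks a DPER estimate, covariance matrices of feature pairs are positive definite, and the missing pattern is fixed. The likelihood $L$ is the product, over independent observations, of the normal densities of their observed entries.

\section{Methodology}\label{sec:method}

We state the results for one class first and then for several classes.

\subsection{Single-class data}\label{sec:single}

Consider a bivariate normal sample with means $\mu_1,\mu_2$ and covariance matrix $\boldsymbol\Sigma=(\sigma_{ik})$. With observations as columns and $*$ for a missing entry, write it as
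\begin{equation}\label{eq:pattern}
\begin{pmatrix}
x_{11}&\cdots&x_{1m}&x_{1,m+1}&\cdots&x_{1n}&*&\cdots&*\\
x_{21}&\cdots&x_{2m}&*&\cdots&*&x_{2,n+1}&\cdots&x_{2l}
\end{pmatrix}.
\end{equation}
Let $J_i$ be the set of columns in which feature $i$ is observed. Put $A=m$ and
\begin{gather*}
\hat\mu_i=\frac1{|J_i|}\sum_{j\in J_i}x_{ij},\qquad
\hat\sigma_{ii}=\frac1{|J_i|}\sum_{j\in J_i}(x_{ij}-\hat\mu_i)^2,\\
s_{ik}=\sum_{j=1}^m(x_{ij}-\hat\mu_i)(x_{kj}-\hat\mu_k).
\end{gather*}
As in \cite{dper}, the formulas require $J_i\ne\emptyset$ and $\hat\sigma_{ii}>0$.

Given $\sigma_{11},\sigma_{22}>0$, we abbreviate
\[
t=\sigma_{12},\qquad s=s_{12},\qquad D=\sigma_{11}\sigma_{22},\qquad
T=s_{22}\sigma_{11}+s_{11}\sigma_{22}.
\]
The covariance criterion of \cite{dper}, defined for $|t|<\sqrt D$ and with $C$ a constant, is
\begin{equation}\label{eq:eta}
\eta(t)=C-\frac A2\log\Big(\sigma_{22}-\frac{t^2}{\sigma_{11}}\Big)
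-\frac{s_{22}-2\frac{t}{\sigma_{11}}s_{12}+\frac{t^2}{\sigma_{11}^2}s_{11}}
{2\big(\sigma_{22}-\frac{t^2}{\sigma_{11}}\big)}.
\end{equation}
The cubic of \cite{dper} is
\begin{equation}\label{eq:P}
P(t)=sD+(AD-T)t+st^2-At^3,
\end{equation}
and the nondegeneracy condition imposed there is
\begin{equation}\label{eq:cond}
s\ne\pm\frac{T}{2\sqrt D}.
\end{equation}

\begin{theorem}\label{thm:est1}
With $\sigma_{12}$ held at $0$, the unique maximizer of $L$ is $\mu_i=\hat\mu_i$, $\sigma_{ii}=\hat\sigma_{ii}$ $(i=1,2)$. With these four values held fixed, the maximizers of $L$ over $\sigma_{12}$ are exactly those of $\eta$.
\end{theorem}

\begin{theorem}\label{thm:root1}
The polynomial $P$ has a real root, and its roots in $(-\sqrt D,\sqrt D)$ are the critical points of $\eta$. Under (\ref{eq:cond}), $\eta$ attains its global maximum at one of them.
\end{theorem}

Both statements follow by taking $G=1$ in Theorems \ref{thm:est} and \ref{thm:root}.

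\subsection{Multiple-class data without equal covariance matrices}

If the classes share no parameters, $L$ is a product of single-class likelihoods. Theorems \ref{thm:est1} and \ref{thm:root1} then apply to each factor.

\subsection{Multiple-class data with equal covariance matrices}\label{sec:multi}

Now let class $g\in\{1,\dots,G\}$ have mean $\boldsymbol\mu^{(g)}$, and let $\boldsymbol\Sigma$ be common to all classes. Class $g$ has the pattern (\ref{eq:pattern}), with entries $x^{(g)}_{ij}$, counts $m_g\le n_g\le l_g$, and nonempty index sets $J_i^{(g)}$. Put
\begin{gather*}
\hat\mu_i^{(g)}=\frac1{|J_i^{(g)}|}\sum_{j\in J_i^{(g)}}x^{(g)}_{ij},\qquad
\hat\sigma_{ii}=\frac{\sum_g\sum_{j\in J_i^{(g)}}(x^{(g)}_{ij}-\hat\mu_i^{(g)})^2}{\sum_g|J_i^{(g)}|},\\
A=\sum_g m_g,\qquad
s_{ik}=\sum_g\sum_{j=1}^{m_g}(x^{(g)}_{ij}-\hat\mu^{(g)}_i)(x^{(g)}_{kj}-\hat\mu^{(g)}_k).
\end{gather*}
Define $s,D,T,\eta$ and $P$ from these quantities as in Section \ref{sec:single}.

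\begin{theorem}\label{thm:est}
Suppose that $\hat\sigma_{11},\hat\sigma_{22}>0$.
\begin{enumerate}[(a)]
\item The values $\mu_i^{(g)}=\hat\mu_i^{(g)}$ $(1\le g\le G)$ and $\sigma_{ii}=\hat\sigma_{ii}$ uniquely maximize the likelihood $L_i$ of the observed entries of feature $i$. Taken together for $i=1,2$, they uniquely maximize $L$ subject to $\sigma_{12}=0$.
\item With these values held fixed, $\log L$ and $\eta$ differ by a constant. Hence they have the same maximizers $\hat\sigma_{12}$.
\end{enumerate}
\end{theorem}

The next theorem locates $\hat\sigma_{12}$. Parts (a) and (b) are \cite[Theorem 3.4]{dper}, and part (c) comes from the equality case of the proof.

\begin{theorem}\label{thm:root}
Let $\sigma_{11},\sigma_{22}>0$ be arbitrary.
\begin{enumerate}[(a)]
\item The polynomial $P$ has a real root, and its roots in $(-\sqrt D,\sqrt D)$ are the critical points of $\eta$.
\item Under (\ref{eq:cond}), $\eta$ attains its global maximum at a root of $P$.
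\item Assume (\ref{eq:cond}). If $s\ne0$, exactly one root of $P$ in $(-\sqrt D,\sqrt D)$ has the sign of $s$, and it is the only maximizer. If $s=0$, the maximizers are $\pm t_0$, where $t_0=\sqrt{\max\{0,D-T/A\}}$.
\end{enumerate}
\end{theorem}

These theorems are proved in \ref{app:est} and \ref{app:root}. Each proof completes a square and applies the following lemma, proved in \ref{app:lem}.

\begin{lemma}\label{lem}
If $N,v,w>0$ and $Q\ge0$, then
\[
N\log v+\frac{Nw+Q}{v}\ \ge\ N\log w+N,
\]
with equality if and only if $v=w$ and $Q=0$.
\end{lemma}

By Theorem \ref{thm:root}(c), the algorithm of \cite{dper} can be run without evaluating $\eta$.

\begin{Algorithm}(DPER with direct selection of the root)

\textit{Input:} data with $G$ classes and $p$ features, each pair of features satisfying the hypothesis of Theorem \ref{thm:est} and condition (\ref{eq:cond}).

\textit{Output:} the class means $\hat{\boldsymbol\mu}^{(g)}$ and the matrix $\hat{\boldsymbol\Sigma}$.
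\begin{enumerate}
\item For each feature $i$, compute $\hat\mu_i^{(g)}$ and $\hat\sigma_{ii}$.
\item For each pair $i<k$, form $A,s,D,T$. If $s\neq0$, let $\hat\sigma_{ik}=\hat\sigma_{ki}$ be the root of $P$ between $0$ and $\operatorname{sign}(s)\sqrt D$. If $s=0$, take either of $\pm t_0$.
\end{enumerate}
\end{Algorithm}

The two stages in Theorem \ref{thm:est} cannot be merged into a joint maximization. The argument in \cite[Appendix B]{dper} discards the conditional density of one feature when it maximizes over the mean and variance of the other, although that density depends on them. The following result, proved in \ref{app:joint}, shows that the conclusion itself fails. The proofs of the theorems do not use it.

\begin{proposition}\label{prop}
If $2\le m_g<l_g$ for some class $g$, then with probability one no DPER estimate is a stationary point of $L$. In particular, none is a joint MLE.
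\end{proposition}

\begin{Remarks}
We add two comments on the scope of the results.
\begin{itemize}
\item Condition (\ref{eq:cond}) is necessary when $A>0$. Suppose that $T=2s\sqrt D$; the other sign is symmetric. The fraction in (\ref{eq:F}) below then equals $2s/(\sqrt D+t)$, so $\eta(t)\to+\infty$ as $t\uparrow\sqrt D$.

\item Consistency is deduced in \cite{dper} from the joint MLE property, but it does not need that property. The equation $P(r)=0$ reads $(s-Ar)(D+r^2)=(T-2AD)r$. Since $D+r^2\ge2|r|\sqrt D$, every real root satisfies
\[
\Big|r-\frac sA\Big|\le\frac{|T/A-2D|}{2\sqrt D}.
\]
Let $G$ be fixed and let every $m_g\to\infty$. By the law of large numbers, $\hat\mu_i^{(g)}$, $\hat\sigma_{ii}$ and $s_{ik}/A$ converge in probability to the true $\mu_i^{(g)}$, $\sigma_{ii}$ and $\sigma_{ik}$. The bound, evaluated at the estimated variances, thus tends to $0$ in probability. Hence $\hat\sigma_{12}$ is consistent.
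\end{itemize}
\end{Remarks}

\section{Experiments}\label{sec:exp}

The estimates are those of \cite{dper}, so we run no simulations. We give two exact computations that can be checked by hand.

\subsection{Settings}

The first computation tests the joint MLE claim on the single-class data set
\[
\begin{pmatrix}
1&1&1&-1&-1&-1\\
1&1&-1&-1&*&*
\end{pmatrix}.
\]
The second illustrates Theorem \ref{thm:root} for the summary values $A=42$, $s_{11}=s_{22}=17$, $s_{12}=1$ and $\sigma_{11}=\sigma_{22}=1$.

\subsection{Results and Discussion}

In the first case, $\hat\mu_1=\hat\mu_2=0$, $\hat\sigma_{11}=\hat\sigma_{22}=1$, $A=s_{11}=s_{22}=4$ and $s_{12}=2$. Condition (\ref{eq:cond}) holds and $P(t)=(2-4t)(1+t^2)$, so $\hat\sigma_{12}=1/2$. Now vary $\mu_2$ alone. Given $x_{1j}$, the entry $x_{2j}$ is normal with mean $\mu_2+x_{1j}/2$ and variance $3/4$. Therefore
\[
\log L=\text{const}-\frac23\sum_{j=1}^4\Big(x_{2j}-\frac{x_{1j}}2-\mu_2\Big)^2
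=\text{const}-\frac23\,(3+2\mu_2+4\mu_2^2).
\]
Moving $\mu_2$ from $0$ to $-1/4$ raises $\log L$ by $1/6$. The DPER estimate is therefore not the joint MLE.

In the second case, $P(t)=(1-2t)(1+3t)(1+7t)$. All three roots are admissible, and $\eta$ has local maxima at $-1/3$ and $1/2$. The endpoint signs of $P$ do not decide between them. Identity (\ref{eq:key}), with $r=1/2$ and $\lambda=2$, gives
\[
-2\eta(t)=\text{const}+42\log(1-t^2)+\frac{42\cdot\frac34+2\big(t-\frac12\big)^2}{1-t^2},
\]
and Lemma \ref{lem} shows that $1/2$ is the only global maximizer.

Table \ref{tab} compares the ingredients of the original proof and the present one.

\begin{table}[ht]
\caption{Ingredients of the two proofs}\label{tab}
\centering
\small
\begin{tabular}{|p{2.3cm}|p{5cm}|p{3.2cm}|}
\hline
\textbf{Step}&\textbf{Proof in \cite{dper}}&\textbf{This proof}\\\hline
Means and variances&Matrix derivatives and two factorizations of $L$&Lemma \ref{lem}\\\hline
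Global maximum of $\eta$&Boundary limits, l'H\^opital's rule at both ends, a separate case $A=0$, compactness&One sign change and Lemma \ref{lem}\\\hline
Choice of root&Comparison of the values of $\eta$&Equality in Lemma \ref{lem}\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

The mean, variance and covariance steps of DPER all follow from $\log x\le x-1$ once a square is completed. This proves the theorem on the cubic in full and identifies the maximizing root. The resulting estimator is a consistent two-stage likelihood estimator, and in general it is not the joint MLE.

Like DPER itself, the argument treats two features at a time. It does not address whether the assembled $p\times p$ matrix is positive semidefinite. It would be interesting to find a similar identity that certifies a global maximum when several covariances are fitted together.

\appendix

\section{Proof of Lemma \ref{lem}}\label{app:lem}

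With $x=w/v$, the left side minus the right side is $N(x-1-\log x)+Q/v$. Both terms are nonnegative. The first vanishes only for $x=1$, and the second only for $Q=0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

(a) Put $N=\sum_g|J_i^{(g)}|$ and $Q=\sum_g|J_i^{(g)}|\,(\mu_i^{(g)}-\hat\mu_i^{(g)})^2$. In each class the residuals about $\hat\mu_i^{(g)}$ sum to zero, so
\[
\sum_g\sum_{j\in J_i^{(g)}}(x_{ij}^{(g)}-\mu_i^{(g)})^2=N\hat\sigma_{ii}+Q.
\]
Hence
\[
-2\log L_i=N\log(2\pi)+N\log\sigma_{ii}+\frac{N\hat\sigma_{ii}+Q}{\sigma_{ii}}.
\]
By Lemma \ref{lem}, this is minimal exactly when $\sigma_{ii}=\hat\sigma_{ii}$ and $\mu_i^{(g)}=\hat\mu_i^{(g)}$ for all $g$. The second assertion follows because $L=L_1L_2$ when $\sigma_{12}=0$.

(b) Incomplete columns do not involve $t$. A complete column with residuals $(y,z)$ contributes
\[
2\log(2\pi)+\log(D-t^2)+\frac{\sigma_{22}y^2-2tyz+\sigma_{11}z^2}{D-t^2}
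\]
to $-2\log L$. Summing over these columns gives $-2\log L=\text{const}+F(t)$, where
\begin{equation}\label{eq:F}
F(t)=A\log(D-t^2)+\frac{T-2st}{D-t^2}.
\end{equation}
In (\ref{eq:eta}), multiply the numerator and denominator of the last fraction by $\sigma_{11}$. They become $T-2st-(s_{11}/\sigma_{11})(D-t^2)$ and $2(D-t^2)$. Thus, for any $\sigma_{11},\sigma_{22}>0$,
\begin{equation}\label{eq:etaF}
-2\eta(t)=\text{const}+F(t),
\end{equation}
which proves (b). \hfill$\square$

\section{Proof of Theorem \ref{thm:root}}\label{app:root}

Put $q(t)=T-A(D-t^2)$, so that $P(t)=s(D+t^2)-t\,q(t)$.

(a) Differentiating (\ref{eq:etaF}) gives $\eta'(t)=P(t)/(D-t^2)^2$. If $A>0$, then $P$ has odd degree and hence a real root. If $A=0$, all the sums $s_{ik}$ are empty and $P$ is identically zero.

(b) Summing over the residuals $(y,z)$ of the complete columns,
\[
T\pm2s\sqrt D=\sum\big(\sqrt{\sigma_{22}}\,y\pm\sqrt{\sigma_{11}}\,z\big)^2\ge0 .
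\]
So (\ref{eq:cond}) means $T>2|s|\sqrt D$, which forces $T>0$ and $A>0$. We may assume $s\ge0$, since $(s,t)\mapsto(-s,-t)$ preserves $F$ and negates $P$.

The point $t_0=\sqrt{\max\{0,D-T/A\}}<\sqrt D$ satisfies $t_0\,q(t_0)=0$, and $q(t)\ge0$ for $t\ge t_0$. Since
\[
P(t_0)=s(D+t_0^2)\ \ge\ 0\ >\ \sqrt D\,(2s\sqrt D-T)=P(\sqrt D),
\]
$P$ has a root $r\in[t_0,\sqrt D)$. Let $\lambda=q(r)/(D+r^2)\ge0$. This definition and the equation $P(r)=0$ say that
\[
T=A(D-r^2)+\lambda(D+r^2),\qquad s=\lambda r.
\]
Substitute these into (\ref{eq:F}) and use $D+r^2-2rt=(D-t^2)+(t-r)^2$:
\begin{equation}\label{eq:key}
\boxed{\,F(t)=\lambda+A\log(D-t^2)+\frac{A(D-r^2)+\lambda(t-r)^2}{D-t^2}.\,}
\end{equation}
Lemma \ref{lem}, with $N=A$, $v=D-t^2$, $w=D-r^2$ and $Q=\lambda(t-r)^2$, gives $F(t)\ge F(r)$ for all $|t|<\sqrt D$. By (\ref{eq:etaF}), the root $r$ is a global maximizer of $\eta$.

(c) Equality holds exactly when $t^2=r^2$ and $\lambda(t-r)=0$. If $s>0$, then $s=\lambda r$ gives $r>0$ and $\lambda>0$, so $r$ is the only maximizer. Every root of $P$ in $(0,\sqrt D)$ yields (\ref{eq:key}) with a positive $\lambda$ in the same way, so it is a maximizer and equals $r$. If $s=0$, we can take $r=t_0$. Since $F$ is then even, the maximizers are exactly $\pm t_0$. \hfill$\square$

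\section{Proof of Proposition \ref{prop}}\label{app:joint}

Let $\boldsymbol d=(d_1,d_2)'$ be the sum of the residual vectors of the complete columns of class $g$, and let $\Delta=\operatorname{diag}(\hat\sigma_{11},\hat\sigma_{22})$. In the incomplete columns of that class, the residuals of feature $i$ sum to $-d_i$. At a DPER estimate, therefore,
\[
\nabla_{\boldsymbol\mu^{(g)}}\log L
=\hat{\boldsymbol\Sigma}^{-1}\boldsymbol d-\Delta^{-1}\boldsymbol d
=\hat{\boldsymbol\Sigma}^{-1}(\Delta-\hat{\boldsymbol\Sigma})\Delta^{-1}\boldsymbol d .
\]
If $s\ne0$, then $P(0)=sD\ne0$, so $\hat\sigma_{12}\ne0$ and $\det(\Delta-\hat{\boldsymbol\Sigma})=-\hat\sigma_{12}^2\neq0$. The gradient is thus nonzero whenever $s\ne0$ and $\boldsymbol d\ne\boldsymbol 0$.

Both $s$ and $\boldsymbol d$ are polynomial in the observed entries, and neither vanishes identically. Indeed, $s=2$ if two complete columns of class $g$ are $(1,1)'$ and $(-1,-1)'$ and all other entries are $0$. Likewise, $\boldsymbol d\ne\boldsymbol0$ if the entry of one incomplete column of class $g$ is $1$ and all other entries are $0$. The zero set of a nonzero polynomial has Lebesgue measure zero, and the observed entries have a joint density. Hence $s\ne0$ and $\boldsymbol d\ne\boldsymbol0$ with probability one. \hfill$\square$

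\end{document}
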